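# A Sharp Spectral Threshold for the Worst-Case Running Time of *WalkSAT* on $k$-XOR-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the pure random walk version of *WalkSAT* on satisfiable instances of $k$-XOR-SAT, for fixed $k\ge3$. Consider the instances with $m$ equations whose coefficient matrix $A$ has operator norm satisfying $\|A\|^2\le(2+\varepsilon)k$. Their worst-case expected running time is $\Theta(m\min\{m,|\varepsilon|^{-1/2}\})$ for $-1\le\varepsilon\le0$, remains $\Theta(m^2)$ for $0\le\varepsilon\le c/m$, and is $\exp(\Omega(m\sqrt\varepsilon))$ for $C/m\le\varepsilon\le1$. In the last range we prove a matching bound $\exp(O(m\sqrt\varepsilon))$ when restarts are allowed.

This improves a theorem of Istrate, Bonchiş and Marin, which gives a cubic bound for acyclic instances with nonnegative odd Cheeger drift. All such instances satisfy $\|A\|^2\le2k$.

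## 1 Introduction

Annihilating random walks and the voter model are classical interacting particle systems, linked by duality [7, 10]. They also describe local search on linear systems modulo 2. When *WalkSAT* [5] runs on such a system, the violated equations move, branch and annihilate like particles.

Istrate [2] used this correspondence to prove a cubic bound, with a Cheeger-type refinement, for 3-XOR formulas in which every variable occurs twice. Istrate, Bonchiş and Marin [1] extended the approach to hypergraphs. Their main theorem concerns *acyclic* instances in which every nonempty set of equations has nonnegative *odd Cheeger drift*. In terms of the number $m$ of equations, it bounds the expected running time by $O(m^2\tau_{odd})$, where $\tau_{odd}\ge m$. If the drift is at least $\delta>0$, the bound is $O(m/\delta)$. This is the strongest structural upper bound for $k$-XOR-SAT that we know of. Its authors ask for the removal of acyclicity, and for lower bounds.

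On the negative side, Kaski [3] proved exponential lower bounds for random $k$-regular systems with $k\ge6$. Their matrices have $\|A\|^2=k^2$. For 3-CNF formulas, Gao, He and Jiang [4] recently proved a linear bound when variables occur at most twice, and gave a family with three occurrences that takes time $2^{\Theta(\sqrt m)}$.

We replace the hypotheses of [1] by one weaker, efficiently checkable condition, $\|A\|^2\le2k$, and we lower the cubic bound to the optimal $O(m^2)$. For every fixed $k\ge3$ **the constant $2k$ cannot be increased**. The worst-case time jumps from $\Theta(m^2)$ to $\exp(\Omega(\sqrt m))$ within a window of width $O(1/m)$ above it.

Several of our tools are borrowed. The hypergraph processes come from [1], and their duality is a case of cancellative duality [7]. Treating the size of a voter cluster as a martingale is classical [8, 9, 10]. The averaging in Section 7.3 follows the idea behind voter model perturbations [11], which was applied to finite graphs in [12]. The main new ingredients are an energy inequality that detects annihilation at large hyperedges, and the construction and analysis of the hard instances.

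Sections 2 and 3 state the problem and collect the tools. Section 4 improves the bound of [1] under a drift hypothesis. Section 5 presents the main results, which are proved in Sections 6 and 7. Two routine arguments are left to the Appendix.

## 2 Problem Statement

An instance $\Phi$ of *$k$-XOR-SAT* is a system of $m$ distinct linear equations over $\mathbb F_2$, each containing exactly $k$ variables. We view its coefficient matrix $A$ as a real $0/1$ matrix, with largest singular value $\|A\|$.

A step of *WalkSAT* selects a violated equation uniformly at random and flips a uniformly chosen variable of that equation. Let $T(\Phi,X)$ be the number of steps needed to reach a solution from assignment $X$. We write $T(\Phi)$ when $X$ is uniformly random. *WalkSAT with restarts*, as in [6], draws a fresh random assignment after prescribed numbers of steps. Each such draw counts as a step.

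Our question is: **how large can the running time be on a satisfiable instance, given $m$ and a bound on $\|A\|$?** For $k=2$ the expected time is always $O(m^2)$ [5], so the case of interest is $k\ge3$.

### 2.1 Other applications

The triadic dynamics for social balance considered in [1] flips a random edge of a random imbalanced triangle. It is *WalkSAT* on a 3-XOR instance, so our upper bounds apply to it, with $A$ the triangle–edge incidence matrix.

## 3 Preliminaries

Throughout, $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line.

The *dual* $D(\Phi)$ is the hypergraph whose vertex set $V$ is the set of equations. Each variable gives an edge, consisting of the equations that contain it. The dual is $k$-regular and may have loops (edges of size one) and parallel edges. For any such hypergraph put
$$M_{uv}=\tfrac1k\,|\{e: u,v\in e\}|\quad(u\ne v),\qquad M_{vv}=0 .$$
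Thus $M=AA^{\mathsf T}/k-I$, and
$$\langle f,(I-M)f\rangle=\frac1k\sum_e\Big[2\sum_{v\in e}f(v)^2-\Big(\sum_{v\in e}f(v)\Big)^2\Big].\tag{1}$$

**Definition 1.** The *spectral excess* of $\Phi$ is $\varepsilon(\Phi)=\|A\|^2/k-2=\|M\|-1$.

We identify subsets of $V$ with vectors in $\mathbb F_2^V$, and write $S\cdot Z=|S\cap Z|\bmod 2$. Let $\mathcal W$ be the span of the edges. A set is *frozen* if it meets every edge evenly, that is, if it lies in $\mathcal W^\perp$. If $\Phi$ is satisfiable, the set of violated equations always lies in $\mathcal W$. For a random assignment it is uniform on $\mathcal W$.

**Definition 2.** Give each pair $(v,e)$ with $v\in e$ an independent Poisson clock of rate $1/k$. When this clock rings,

- the *annihilating walk* $S_t$ makes the move $S\mapsto S+S(v)\,e$;
- the *voter model* $Z_t$ makes the move $Z\mapsto Z+(Z\cdot e)\{v\}$.

We write $\mathcal L$ for the generator of $Z_t$. The voter model started at $\{v\}$ is denoted $Z^v_t$, and $\chi_v$ is the time at which it becomes frozen.

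The jumps of $S_t$ are exactly the steps of *WalkSAT*, seen on the set of violated equations.

**Lemma 1.**

(a) The expected number of jumps of $S_t$ is $\int_0^\infty E|S_t|\,dt$.

(b) For fixed $S_0,Z_0$, the bits $S_t\cdot Z_0$ and $S_0\cdot Z_t$ have the same law. In particular, if $S_0\in\mathcal W$ then $\Pr[v\in S_t]\le\Pr[\chi_v>t]$.

(c) Both $\rho_t(v)=\Pr[v\in S_t]$ and $\rho_t(v)=\Pr[v\in Z_t]$ satisfy $\rho_t'\le(M-I)\rho_t$ coordinatewise.

(d) If $S_0$ is uniform on $\mathcal W$ and $Z_0$ is uniform on $\mathbb F_2^V$, then
$$\Pr[S_t=\emptyset]=\Pr[Z_t\text{ is frozen}]\ge4^{-E|S_t|}.$$

*Proof.* (a) Jumps occur at rate $|S_t|$.

(b) We have $S_t=\Lambda_tS_0$ for a random linear map $\Lambda_t$. The two moves of Definition 2 are transposes of each other, and the clocks on $[0,t]$ are invariant under time reversal. Hence $Z_t$ has the law of $\Lambda_t^{\mathsf T}Z_0$.

(c) Bound each sum modulo 2 by the corresponding integer sum. In the annihilating walk, a ring of $(v,e)$ sets $S(v)$ to $0$ and raises $S(u)$ by at most $S(v)$ for $u\in e\setminus v$. In the voter model it sets $Z(v)$ to at most $\sum_{u\in e\setminus v}Z(u)$.

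(d) Condition on $\Lambda_t$, and let $r=\dim\Lambda_t\mathcal W$. The events $\Lambda_tS_0=\emptyset$ and $\Lambda_t^{\mathsf T}Z_0\in\mathcal W^\perp$ both have probability $2^{-r}$. At least $r$ coordinates do not vanish identically on $\Lambda_t\mathcal W$, and each is a fair bit of $S_t$. So $r\le2E[|S_t|\mid\Lambda_t]$, and Jensen's inequality finishes the proof. ∎

We also need the parameters of [1]. Among the pairs $(v,e)$ with $v\in e$ and $|e\cap Z|$ odd, let $E^-(Z)$ count those with $v\in Z$, and let $E^+(Z)$ count the others. For non-frozen $Z$ put
$$D_{odd}(Z)=\frac{E^-(Z)-E^+(Z)}{E^-(Z)+E^+(Z)},\qquad \tau_{odd}=\max_{Z\text{ not frozen}}\frac{km}{E^-(Z)} .$$
The displayed definition of $D_{odd}$ in [1] has the opposite sign. Ours is the sign used in the examples and proofs there. Note that $m\le\tau_{odd}\le km$.

## 4 A Special Case With a Simpler Analysis: Nonnegative Drift

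If $s_v=(M\mathbf 1)(v)$, then $D_{odd}(\{v\})=(1-s_v)/(1+s_v)$. Consequently, for $\delta\ge0$,
$$D_{odd}(\{v\})\ge\delta\ \text{ for all }v\quad\Longrightarrow\quad M\mathbf 1\le(1-\delta)\mathbf 1\quad\Longrightarrow\quad\varepsilon(\Phi)\le-\delta.\tag{2}$$

**Lemma 2.** If $M\mathbf 1\le\mathbf 1$, then $E\chi_v\le\tau_{odd}$ and $\Pr[\chi_v>t]\le3\sqrt{k/t}$.

*Proof.* Let $j_e=|e\cap Z|$. Since $j_e(|e|-2)\ge0$ whenever $j_e$ is even,
$$E^+(Z)-E^-(Z)=\sum_{j_e\text{ odd}}(|e|-2j_e)\le\sum_e j_e(|e|-2)=k\sum_{v\in Z}(s_v-1)\le0 .$$
The size $|Z_t|$ moves by $\pm1$ at rates $E^\pm/k$, so it is a supermartingale.

Let $\psi_j(i)=\sum_{l=1}^i(j+1-l)$. At a non-frozen set of size $i\le j$, the drift of $\psi_j(|Z_t|)$ is
$$\frac{(j-i)E^+-(j+1-i)E^-}{k}\le-\frac{E^-}k\le-\frac m{\tau_{odd}}\le-\frac1k .$$
As $\psi_j(1)=j$, optional stopping with $j=m$ gives the first claim.

For general $j$, the expected time until $Z^v_t$ freezes or reaches size $j$ is at most $kj$. It reaches size $j$ with probability at most $1/j$. So $\Pr[\chi_v>t]\le1/j+kj/t$. For $t\ge k$ take $j=\lceil\sqrt{t/k}\rceil$. For $t<k$ the claim is trivial. ∎

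This already saves a factor $m$ over [1]. It needs no acyclicity, and tests the drift only on singletons.

**Theorem 1.** Let $k\ge2$, and let $\Phi$ be satisfiable, with $D_{odd}(\{v\})\ge\delta\ge0$ for every equation $v$. Then for every $X$,
$$E[T(\Phi,X)]\le m\,\tau_{odd}\le km^2 .$$
If $\delta>0$, then also $E[T(\Phi,X)]\le m/\delta$.

*Proof.* By Lemma 1(a,b), $E[T]\le\sum_vE\chi_v$, and Lemma 2 applies. For the last bound, Lemma 1(c) and (2) give $E|S_t|\le m\exp(-\delta t)$. ∎

## 5 Beyond nonnegative drift

By (2), the spectral excess generalizes the drift hypothesis. Our main results bound the running time in terms of this parameter alone.

**Theorem 2.** Fix $k\ge3$. Let $\Phi$ be a satisfiable instance of $k$-XOR-SAT with $m$ equations and $\varepsilon(\Phi)\le\varepsilon\le1$.

(i) If $\varepsilon<0$, then $\max_XE[T(\Phi,X)]\le Cm/\sqrt{|\varepsilon|}$.

(ii) If $\varepsilon\le c/m$, then $\max_XE[T(\Phi,X)]\le km^2+Cm^{3/2}$.

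(iii) If $\varepsilon>0$, then $\Pr[T(\Phi)\le Cm/\varepsilon]\ge\frac12\exp(-Cm\sqrt\varepsilon)$.

**Theorem 3.** Fix $k\ge3$ and let $m\ge1$. In each case below there is a satisfiable instance $\Phi$ with $m$ equations, at most three occurrences of each variable, and $\varepsilon(\Phi)\le\varepsilon$, which has the stated property.

(i) If $-1\le\varepsilon\le0$, then $E[T(\Phi)]\ge cm\min\{m,|\varepsilon|^{-1/2}\}$.

(ii) If $C/m\le\varepsilon\le1$, then $\Pr[T(\Phi)\le t]\le C(1+t)\exp(-cm\sqrt\varepsilon)$ for all $t\ge0$.

**Example 1.** Take a cycle of length $3r$ with a loop at each vertex, and mark every third vertex. Into each cycle edge at a marked vertex insert a new vertex carrying two loops. This is the dual of a connected, acyclic 3-XOR instance. Every marked vertex has negative drift, so neither [1] nor Theorem 1 applies.

Give weights $24$, $20$ and $15$ to the marked, unmarked and new vertices respectively. The resulting vector satisfies $Mw\le\frac{59}{60}w$. Hence $\varepsilon(\Phi)\le-1/60$, and the expected time is linear.

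We add three comments.

- For $C/m\le\varepsilon\le1$, restarting every $Cm/\varepsilon$ steps gives expected time $\exp(O(m\sqrt\varepsilon))$, by Theorem 2(iii). By Theorem 3(ii) and a union bound over the runs, no restart schedule improves the order of this exponent in the worst case. We do not prove this upper bound without restarts.
- The case $b=1$ of the construction in Section 7 takes time $\exp(\Omega(\sqrt m))$. Deleting **one equation** from it leaves a system in which every variable occurs twice. That system is solved in at most $km^2$ expected steps.
- Theorem 3 is a worst-case statement. An individual instance with positive excess may be easy.

## 6 Proof of Theorem 2

Call an edge *large* if it has at least three vertices, and let $B$ be the union of the large edges. Every edge satisfies $|e|\le\|A\|^2\le3k$. Write $M=M_0+M_1$, where $M_1$ is the contribution of the large edges. These matrices are symmetric and entrywise nonnegative, so $\|M_0\|,\|M_1\|\le1+\varepsilon$. We write $\|f\|_B^2=\sum_{v\in B}f(v)^2$.

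### 6.1 A walk without branching

Replace each large edge by one loop at each of its vertices. The new hypergraph is $k$-regular, its matrix is $M_0$, and $M_0\mathbf 1\le\mathbf 1-\frac1k\mathbf 1_B$. The span of its edges contains $\mathcal W$.

Let $R_t$ be the annihilating walk on this hypergraph, driven by the same clocks as $S_t$, with $R_0=S_0\in\mathcal W$. Put $U_t=S_t+R_t$. For $0<\lambda\le2$ define
$$g(v)=\int_0^\infty e^{-\lambda t}\Pr[v\in R_t]\,dt,\qquad f(v)=\int_0^\infty e^{-\lambda t}\Pr[v\in U_t]\,dt .$$
Then
$$\int_0^\infty e^{-\lambda t}E|S_t|\,dt\le\|f\|_1+\|g\|_1.\tag{3}$$

**Lemma 3.** We have $\|g\|_1\le km^2$ and $\|g\|_B^2\le Cm$. If $\lambda>\varepsilon$, then $\|g\|_1\le Cm/\sqrt{\lambda-\varepsilon}$.

*Proof.* Lemmas 1(b) and 2 give $g(v)\le km$ and $\Pr[v\in R_t]\le3\sqrt{k/t}$. Put
$$\mu=((1+\lambda)I-M_0)^{-1}\mathbf 1=\int_0^\infty e^{-\lambda s}e^{s(M_0-I)}\mathbf 1\,ds .$$
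Split the integral defining $g(v)$ at a time $t$, and use Lemma 1(c) after that time. This gives $g(v)\le6\sqrt{kt}+3\sqrt{k/t}\,\mu(v)$. Choosing $t=\mu(v)$, we get
$$g(v)\le9\sqrt{k\mu(v)}.$$

Now $m=\langle((1+\lambda)I-M_0)\mathbf 1,\mu\rangle\ge\frac1k\sum_{v\in B}\mu(v)$, which bounds $\|g\|_B^2$. If $\lambda>\varepsilon$, then $\langle\mathbf 1,\mu\rangle\le m/(\lambda-\varepsilon)$, and the last claim follows by Cauchy–Schwarz. ∎

### 6.2 Annihilation at large edges

A branching step puts two particles in a common edge, where they have a constant chance to annihilate. The term $c_0\|f\|_B^2$ below records this effect.

**Lemma 4.** There is $c_0=c_0(k)>0$ such that
$$(\lambda-\varepsilon)\|f\|_2^2+c_0\|f\|_B^2\le Cm .$$
Moreover, $\max_vf(v)\le\|f\|_B$.

*Proof.* If $e$ is not large, a ring of $(v,e)$ updates $U$ as an annihilating walk. If $e$ is large, it sets $U(v)$ to $0$. For $u\in e\setminus v$ it replaces $U(u)$ by
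$$U(u)\oplus U(v)\oplus R(v)\le U(u)+U(v)-2U(u)U(v)+R(v).$$
Let $f(u,v)=\int_0^\infty e^{-\lambda t}\Pr[u,v\in U_t]\,dt$. Since $U_0=\emptyset$, taking Laplace transforms gives
$$((1+\lambda)I-M)f+a\le M_1g,\qquad a(u)=\frac2k\sum_{\text{large }e\ni u}\ \sum_{v\in e\setminus v}f(u,v).\tag{4}$$
Outside $B$ this reads $(1+\lambda)f\le M_0f$. So $f$ cannot have a positive maximum outside $B$, which proves the second claim.

Fix a large edge $e$. Let $p_e$ and $q_e$ be the Laplace transforms at $\lambda$ of $\Pr[|U_t\cap e|\ge2]$ and $\Pr[|U_t\cap e|=1]$. The clocks that can affect $U\cap e$ have total rate at most $9k^2$. If $U\cap e=\{z\}$ and $R\cap e=\emptyset$, a ring of $(z,e)$ turns $U\cap e$ into $e\setminus z$, which has at least two elements. Therefore
$$(\lambda+9k^2)\,p_e\ge\frac1k\Big(q_e-\sum_{z\in e}g(z)\Big).$$
It follows that $f(u)\le p_e+q_e\le Cp_e+\sum_{z\in e}g(z)$ for $u\in e$.

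Also, with sums over distinct $u,v\in e$,
$$p_e^2\le C\sum f(u,v)^2\le C\sum f(u)f(u,v).$$
Summing over the large edges, we obtain $\|f\|_B^2\le C\langle f,a\rangle+C\|g\|_B^2$.

Take the inner product of (4) with $f$. For a suitable $c_0>0$,
$$(\lambda-\varepsilon)\|f\|_2^2+2c_0\|f\|_B^2\le2\|f\|_B\|g\|_B+C\|g\|_B^2\le c_0\|f\|_B^2+C\|g\|_B^2 .$$
Lemma 3 completes the proof. ∎

### 6.3 Completing the proof of Theorem 2

If $\lambda>\varepsilon$, Lemma 4 gives $\|f\|_1\le\sqrt m\,\|f\|_2\le Cm/\sqrt{\lambda-\varepsilon}$. By (3) and Lemma 3,
$$\int_0^\infty e^{-\lambda t}E|S_t|\,dt\le\frac{Cm}{\sqrt{\lambda-\varepsilon}}.\tag{5}$$

*Case (i).* Let $\lambda\downarrow0$ in (5), and apply Lemma 1(a).

*Case (ii).* Suppose that $\varepsilon\le c_0/(2m)$. By the second claim of Lemma 4, $\|f\|_2^2\le m\|f\|_B^2$. The first claim then gives $\|f\|_B^2\le Cm$, so $\|f\|_1\le m\|f\|_B\le Cm^{3/2}$. Use $\|g\|_1\le km^2$ in (3), and let $\lambda\downarrow0$.

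*Case (iii).* Average (5), with $\lambda=2\varepsilon$, over a uniform $S_0\in\mathcal W$. It follows that $E|S_t|\le C_1m\sqrt\varepsilon$ for some $t\le1/\varepsilon$, where $C_1=C_1(k)$. By Lemma 1(d), $\Pr[S_t=\emptyset]\ge4^{-C_1m\sqrt\varepsilon}$.

The number of rings up to time $t$ is Poisson, with mean at most $m/\varepsilon$. It exceeds $C_2m/\varepsilon$ with probability at most $\exp((2-C_2)m/\varepsilon)$. For a large enough constant $C_2$ this is at most $\frac12\,4^{-C_1m\sqrt\varepsilon}$, since $\varepsilon\le1$. ∎

## 7 Proof of Theorem 3

Part (i) uses paths, and is proved in the Appendix. For part (ii) we proceed as follows.

- We build a graph, and turn $b$ of its edges into edges of size three.
- We show that, after averaging over time, these edges push the voter model towards density $1/2$ with drift of order $b$.
- A quadratic correction to the potential controls the fluctuations caused by all other edges.
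- An exponential supermartingale then shows that the voter model rarely freezes, and Lemma 1(d) transfers this to *WalkSAT*.

### 7.1 The instances

We use one external fact. For every even $n\ge4$ there is a simple cubic graph on $n$ vertices whose Laplacian spectral gap is at least an absolute positive constant. This follows from [13] and Cheeger's inequality. We call these graphs *expanders*.

Let $K\ge32$ be a power of two. It will be fixed in Section 7.5, and until then $c,C$ do not depend on it. For integers $b\ge1$ and $h\ge0$ put
$$L=4^h,\qquad 2^d=K^22^h,\qquad\kappa=(KL)^{-2},\qquad t_*=KL^2 .$$
Build a graph $G_0$ of maximum degree three in three stages.

1. Take $b$ complete binary trees of depth $d$, the *source trees*. Their leaves are called *ports*.
2. Attach to each port a path with three new vertices. Take an expander on the set of ports, and attach the three expander edges of each port to its three new vertices, one to each. The ports and these new vertices form the *core*.
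3. Hang a tree, called a *reservoir*, from each port. Its generation $0$ is a single edge. For $1\le j\le h$, generation $j$ consists of two paths of length $4^j$ hanging from the end of each path of generation $j-1$.

Take two copies of $G_0$, and join the copies of each vertex $x$ by $k-\deg x$ parallel edges, called *rungs*. The result is a connected $k$-regular multigraph $G$, with $N$ vertices. Generation $j$ of a reservoir has $8^j$ vertices, so
$$2bK^2L^2\le N\le14bK^2L^2 .$$

Let $u_i,u_i'$ be the two copies of the $i$-th root, and let $O$ be the set of all these vertices. For each $i$, insert into one rung $u_iu_i'$ a new vertex $v_i$ carrying $k-1$ loops. The resulting hypergraph is the dual of a satisfiable instance $\Phi_{b,h}$, with zero right-hand sides and $N+b\le15bK^2L^2$ equations.

Let $\xi_t$ be the random walk on $G$ that crosses each edge at rate $1/k$. Its kernel $p_t$ is symmetric. Its Dirichlet form is $\mathcal E(f)=\frac1k\sum_{xy\in E(G)}(f(x)-f(y))^2$. Write $\Delta f(x)=\sum_{y\sim x}(f(y)-f(x))$, counting parallel edges with multiplicity.

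**Lemma 5.**

(a) $\varepsilon(\Phi_{b,h})\le\kappa$, and $E|Z^z_{t_*}|\le3k$ for every vertex $z$.

(b) $\int_0^{3t_*}\Pr_x[\xi_s\in O]\,ds\le k\,2^{-\operatorname{dist}(x,O)}+C/K$.

(c) The spectral gap of $\xi$ is at least $c/(L^2\log K)$.

*Proof.* Send a unit current from each root of $G_0$ down its source tree and on into the reservoirs, splitting it evenly at each branching. A path of generation $h$ receives current $2^{-d-h}=L\kappa$. Let each of its $L$ new vertices absorb $\kappa$.

This current has a potential $\varphi\ge0$ that is constant on the core and vanishes at the reservoir leaves. The drop across generation $j$ is at most $4^j2^{-d-j}$. Hence $\varphi\le2/K^2$ on the core and the reservoirs. Lifting $\varphi$ to $G$, we have
$$0\le\varphi(x)\le2^{-\operatorname{dist}(x,O)}+2/K^2,\qquad\Delta\varphi=-1\text{ on }O,\qquad\Delta\varphi\le\kappa\text{ elsewhere}.$$
Dynkin's formula gives $\int_0^t\Pr_x[\xi_s\in O]\,ds\le k\varphi(x)+\kappa t$, which proves (b).

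For (a), put $w=1+3\varphi$ on $G$, and $w(v_i)=2w(u_i)/k$. Then $2/k\le w\le5$. The function $k(M-I)w$ vanishes at $v_i$. It equals $-3+2w(u_i)/k\le0$ at $u_i$ and $u_i'$, and is at most $3\kappa$ elsewhere. So $Mw\le(1+\kappa)w$, and therefore $\|M\|\le1+\kappa$. By Lemma 1(c), $E|Z^z_{t_*}|\le\frac{5k}2\exp(\kappa t_*)\le3k$.

Part (c) is proved in the Appendix. ∎

### 7.2 One large edge on an infinite tree

Apply the same doubling to the infinite rooted binary tree. Insert a vertex $v$, with $k-1$ loops, into one rung between the roots $u,u'$. Run the annihilating walk on this hypergraph from a set $S\subseteq\{u,u',v\}$.

Give weight $2^{-j}$ to the vertices at depth $j$, and weight $3/4$ to $v$. This function $w$ satisfies $k(M-I)w\le-\frac14\mathbf 1_{\{u,u',v\}}$. By the computation of Lemma 1(c), the expected total time that particles spend in $\{u,u',v\}$ is finite. So is the expected number of steps taken from these vertices.

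After the last use of the large edge, the number of particles cannot increase. Thus, almost surely, the process eventually *settles*: from some time on, no particle visits $\{u,u',v\}$ and no two particles meet. Let $J(S)$ be the final number of particles, and put $H_S(\beta)=E[\beta^{J(S)}]$.

**Lemma 6.** There is $\alpha=\alpha(k)>0$ such that $H_{\{u\}}(\beta)-H_{\{u',v\}}(\beta)\ge\alpha$ for all $\beta\in[\frac14,\frac34]$.

*Proof.* By transience, a lone particle started at $u$ has probability $\pi>0$ of never using the large edge. If it does use that edge, the state becomes $\{u',v\}$ or the symmetric state $\{u,v\}$. Hence
$$H_{\{u\}}(\beta)-H_{\{u',v\}}(\beta)=\pi\big(\beta-H_{\{u',v\}}(\beta)\big).$$

Every move preserves the parity of the number of particles outside $v$. So $J=J(\{u',v\})$ is odd, and the right side is at least $\pi\Pr[J\ge3](\beta-\beta^3)$.

Finally, $\Pr[J\ge3]>0$, because the following sequence of events has positive probability. The particle at $u'$ moves to a child. The particle at $v$ uses the large edge, leaving three particles. These move into three disjoint subtrees and stay there forever. ∎

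### 7.3 From the infinite tree to the instance

Let $\sigma_S(Z)=(-1)^{S\cdot Z}$ and $Y(Z)=\sum_{x\in V(G)}\sigma_{\{x\}}(Z)$. For a vertex $y$ or a set $S$ near the root of the infinite system, $y_i$ and $S_i$ denote its copy at the $i$-th source tree.

**Lemma 7.** For every $\eta>0$ there is $K_0=K_0(k,\eta)$ with the following property. For all $K\ge K_0$, all $b,h$, all $S\subseteq\{u,u',v\}$ and all initial states $Z$,
$$\frac1b\sum_{i=1}^b\Big|E_Z[\sigma_{S_i}(Z_{t_*})]-H_S(\beta)\Big|\le\eta,\qquad\text{where }\beta=Y(Z)/N .$$

*Proof.* It suffices to obtain an error $O(\eta)$. All limits as $K\to\infty$ below are uniform in $b,h,i,Z$. Note that $d\to\infty$ and $t_*\to\infty$ in this limit.

Write $\sigma(x)=\sigma_{\{x\}}(Z)$. By Lemma 1(b), the expectation in the statement is the mean of the product of $\sigma$ over the particles present at time $t_*$, in the annihilating walk started at $S_i$.

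*Step 1: settling.* Choose $s_0$ so that the infinite system has settled by time $s_0$ with probability at least $1-\eta$. Then choose a finite ball $\Gamma$ around $\{u,u',v\}$ that contains all particles up to time $s_0$ with probability at least $1-\eta$. For large $K$, we may couple the finite system so that it agrees with the infinite one as long as the particles stay in $\Gamma$.

Let $S'$ be the state of the infinite system at time $s_0$. Let $q_\infty(S')$ be the probability that independent walks on the doubled tree, started at the points of $S'$, ever meet or visit $\{u,u'\}$. Set $q_\infty(S')=1$ if $v\in S'$. By the choice of $s_0$,
$$E[q_\infty(S')]\le\eta,\qquad\Pr[|S'|\ne J(S)]\le\eta .$$

*Step 2: later interactions are rare.* Fix $S'\subseteq\Gamma\setminus\{v\}$. Let $q(S')$ be the probability that independent walks on $G$, started at the points of $S'_i$, meet or visit $O$ by time $t_*$. We claim that $q(S')\le q_\infty(S')+\eta$ for large $K$.

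Up to any fixed time $s_1$, these walks agree with those on the infinite tree with probability tending to one. It remains to treat the interval $[s_1,t_*]$.

Two walks that meet stay put for one time unit with probability $\exp(-2)$. So walks from $y_i$ and $y_i'$ meet during $[s_1,t_*]$ with probability at most
$$C\int_{s_1}^{t_*+1}p_{2s}(y_i,y_i')\,ds\le C_\Gamma\int_{s_1}^{t_*+1}p_{2s+1}(y_i,u_i)\,ds .$$
Here we used $p_1(y_i',u_i)\ge1/C_\Gamma$, where $C_\Gamma$ denotes constants that depend only on $k$ and $\Gamma$. Similarly, the walk from $y_i$ visits $O$ during $[s_1,t_*]$ with probability at most $C\int_{s_1}^{t_*+1}\Pr_{y_i}[\xi_s\in O]\,ds$.

By the Markov property at time $s_1$ and Lemma 5(b), both bounds are at most
$$C_\Gamma\Big(E_{y_i}\big[2^{-\operatorname{dist}(\xi_{s_1},O)}\big]+1/K\Big).$$
As $K\to\infty$, the expectation converges to its value on the infinite tree. By transience, that value tends to $0$ as $s_1\to\infty$. There are finitely many choices of $S'$, so the claim follows.

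Steps 1 and 2 show that, with error $O(\eta)$, we may assume that $S'\subseteq\Gamma\setminus\{v\}$, that $|S'|=J(S)$, and that the particles move independently after time $s_0$. Put $t=t_*-s_0\ge t_*/2$ and $f=p_t(\sigma-\beta)$. Given $S'$, the mean of the product of spins is then $\prod_{y\in S'}(\beta+f(y_i))$. All factors lie in $[-1,1]$, so this differs from $\beta^{|S'|}$ by at most $\sum_{y\in\Gamma\setminus\{v\}}|f(y_i)|$.

*Step 3: mixing.* It remains to show that $\frac1b\sum_if(y_i)^2\to0$ for each $y\in\Gamma\setminus\{v\}$. Norms below are taken over $V(G)$.

Extend $f$ by $f(v_i)=(f(u_i)+f(u_i'))/k$. Then (1) and Lemma 5(a) give
$$\mathcal E(f)-\frac1{k^2}\sum_i(f(u_i)+f(u_i'))^2\ge-2\kappa\|f\|_2^2 .$$
The quantity $2f(y_i)-f(u_i)-f(u_i')$ is a sum of boundedly many differences of $f$ along edges in the $i$-th copy of $\Gamma$. These copies are disjoint, so
$$\sum_if(y_i)^2\le C_\Gamma\big(\mathcal E(f)+\kappa\|f\|_2^2\big).$$

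The function $\sigma-\beta$ has mean zero and squared norm at most $N$. Expand it in eigenfunctions of the walk. Using $xe^{-xt}\le1/t$, $\kappa\le1/t_*$ and Lemma 5(c), we get
$$\mathcal E(f)+\kappa\|f\|_2^2\le\frac{3N}{t_*}\exp\Big(-\frac{cK}{\log K}\Big)\le42\,bK\exp\Big(-\frac{cK}{\log K}\Big).$$
After division by $b$, this tends to zero. ∎

### 7.4 Controlling the fluctuations

Let $r_x(Z)$ be the rate at which vertex $x$ flips in the voter model, and let $r(Z)=\sum_xr_x(Z)$. This rate can be of order $N$. The next lemma lets us treat it as if it were $O(N/L)$. It is the reason why the reservoir paths lengthen gradually.

**Lemma 8.** There is a function $Q$ such that, for all $Z$ and all vertices $z$,
$$0\le Q(Z)\le CLN,\qquad|Q(Z+\{z\})-Q(Z)|\le CL,\qquad\mathcal LQ(Z)\ge\tfrac12r(Z)-CN/L .$$

*Proof.* Call a vertex of $G_0$ a *node* unless it is interior to a reservoir path. There are at most $b2^d(5+2^{h+1})\le4N/L$ nodes. They divide $G_0$ into *segments*, namely the reservoir paths and the remaining single edges. The lengths of the segments at a node $a$ differ by a factor of at most four. Let $\ell_a\le L$ be the largest of these lengths.

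Let $\zeta_a$ equal $1$ at $a$, vanish at the other nodes, and be linear on each segment. Lift it to $G$. At every vertex these functions sum to one, and at most two of them are nonzero. Hence $\sum_a\zeta_a^2\ge\frac12$. Define
$$W_a(Z)=\sum_{x\in Z\cap V(G)}\zeta_a(x),\qquad Q=\sum_aW_a^2 .$$
We have $W_a\le C\ell_a$ and $\sum_aW_a\le N$, which give the first two bounds.

An ordinary edge $xy$ with $x\in Z$ and $y\notin Z$ contributes $(\zeta_a(y)-\zeta_a(x))/k$ to $\mathcal LW_a$. So $\mathcal LW_a=\frac1k\sum_{x\in Z\cap V(G)}\Delta\zeta_a(x)$, apart from a bounded term due to the large edge when $a$ is a root. In that case $\ell_a=1$.

The function $\Delta\zeta_a$ is supported on at most eight vertices, where it is $O(1/\ell_a)$. Thus $|W_a\mathcal LW_a|\le C$ for every node $a$, and
$$\mathcal L(W_a^2)=2W_a\mathcal LW_a+\sum_{x\in V(G)}r_x\zeta_a(x)^2\ge\sum_{x\in V(G)}r_x\zeta_a(x)^2-C .$$
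Sum over $a$. The vertices $v_i$ contribute at most $b\le N/L$ to $r$, so the third bound follows. ∎

### 7.5 Completing the proof of Theorem 3(ii)

Fix $K=K(k)$ so that Lemma 7 holds with $\eta=\alpha/4$. Define $F(Z)=E_Z[Y(Z_{t_*})]$. The contributions of the ordinary edges to $\mathcal LY$ cancel, leaving
$$\mathcal LY=-\frac1k\sum_{i=1}^b\big(\sigma_{\{u_i\}}+\sigma_{\{u_i'\}}-\sigma_{\{u_i',v_i\}}-\sigma_{\{u_i,v_i\}}\big).\tag{6}$$
Since $\mathcal LF(Z)=E_Z[\mathcal LY(Z_{t_*})]$, Lemmas 6 and 7 give
$$\mathcal LF(Z)\le-\alpha b/k\qquad\text{whenever }Y(Z)\in\mathcal I:=[N/4,\,3N/4].$$
By (6) we also have $|F-Y|\le4bt_*/k\le N/K$. By linearity of the voter model and Lemma 5(a),
$$|F(Z+\{z\})-F(Z)|\le2E|Z^z_{t_*}|\le6k .$$

Put $\Psi=F-\gamma Q/L$, and recall that $N/L^2\le14K^2b$. By Lemma 8, for a small enough $\gamma=\gamma(k)\in(0,1)$:

- $|\Psi-Y|\le N/10$ everywhere;
- the jumps of $\Psi$ are bounded by a constant $C_3=C_3(k)\ge1$;
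- $\mathcal L\Psi\le-\gamma r/(2L)$ whenever $Y\in\mathcal I$.

Let $\theta=\gamma/(2C_3^2L)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, whenever $Y\in\mathcal I$ we have
$$\mathcal Le^{\theta\Psi}\le e^{\theta\Psi}\big(\theta\,\mathcal L\Psi+\theta^2C_3^2\,r\big)\le0 .$$

Suppose that $Y(Z_t)$ has just entered $\mathcal I$ from below. For $Y$ to leave $\mathcal I$ at the top, $\Psi$ must increase by at least $N/2-2-N/5\ge N/4$. By optional stopping, this has probability at most $\exp(-\theta N/4)$. The expected number of entries up to time $t$ is at most the expected number of rings, which is $(N+b)t$.

The same bound applies to $-Y$. Indeed, $V(G)$ is frozen, so $Z_t+V(G)$ is again a voter model.

A frozen set contains no $v_i$, because of the loops. As $G$ is connected, the only frozen sets are $\emptyset$ and $V(G)$, and both have $|Y|=N$. For uniform $Z_0$, Hoeffding's inequality gives $\Pr[|Y(Z_0)|\ge N/4]\le2\exp(-N/32)$. By Lemma 1(d),
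$$\Pr[S_t=\emptyset]\le2e^{-N/32}+2(N+b)\,t\,e^{-\theta N/4}\le C(1+t)e^{-cbL}.$$
The last step uses $\theta N\ge cbL$ and $N+b\le C(bL)^2$.

Until it is empty, $S_t$ jumps at rate at least one. Given a run with at most $t$ steps, Markov's inequality therefore shows that $S_{2t}=\emptyset$ with probability at least $1/2$. Hence
$$\Pr[T(\Phi_{b,h})\le t]\le C(1+t)e^{-cbL}.\tag{7}$$

Finally, let $240K^2/m\le\varepsilon\le1$. Let $L$ be the least power of four with $L\ge\varepsilon^{-1/2}$, and let $b=\lfloor m/(15K^2L^2)\rfloor$. Then $b\ge1$, $\kappa\le\varepsilon$ and $bL\ge cm\sqrt\varepsilon$. Pad $\Phi_{b,h}$ to exactly $m$ equations, using equations on disjoint sets of fresh variables. This neither increases the spectral excess nor decreases the running time, so (7) proves the claim. ∎

## 8 Conclusions

For fixed $k\ge3$, the condition $\|A\|^2\le2k$ guarantees quadratic expected time on every satisfiable instance. No larger constant guarantees even subexponential time. For $-1\le\varepsilon\le c/m$ we have determined the worst case up to a constant factor.

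Three questions remain open. First, does the upper bound $\exp(O(m\sqrt\varepsilon))$ hold for $\varepsilon\ge C/m$ without restarts? Second, what happens between $c/m$ and $C/m$, where the worst case jumps from quadratic to at least stretched exponential? Third, is there a structural characterization of the individual instances above the threshold that are hard?

## Appendix

### Proof of Theorem 3(i)

Take vertices $1,\dots,\ell$. Join $i$ and $i+1$ by $k-1$ parallel edges if $i$ is odd, and by one edge if $i$ is even. Add loops at the ends to make the hypergraph $k$-regular. Let $\Pi_\ell$ be the corresponding instance, with zero right-hand sides. By (1) and Cauchy–Schwarz,
$$k\langle f,(I-M)f\rangle\ge f(1)^2+\sum_{i<\ell}(f(i+1)-f(i))^2\ge\|f\|_2^2/\ell^2 .$$
So $\varepsilon(\Pi_\ell)\le-1/(k\ell^2)$. Also $\varepsilon(\Pi_1)=-1$.

Only $\emptyset$ is frozen, so a random assignment makes $S_0$ uniform on $\mathbb F_2^V$. Lemma 1(a,b) then gives $E[T(\Pi_\ell)]=\frac12\sum_vE\chi_v$.

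Until it vanishes or contains an end vertex, $Z^v_t$ is an interval $\{x+1,\dots,y\}$ with $0<x<y<\ell$. Each of $x$ and $y$ moves by $+1$ and by $-1$ at equal rates, which are at most one. The function $x(y-x)(\ell-y)$ therefore has drift at least $-2\ell$, and it vanishes at the stopping time. Hence $E\chi_v\ge(v-1)(\ell-v)/(2\ell)$.

Summing over $v$ gives $E[T(\Pi_\ell)]\ge(\ell-1)(\ell-2)/24$. Since also $E[T(\Pi_\ell)]\ge1/2$, we have $E[T(\Pi_\ell)]\ge c\ell^2$ for all $\ell\ge1$.

Now let $\ell=\max\{1,\lfloor\min\{m,(k|\varepsilon|)^{-1/2}\}\rfloor\}$. Take $\lfloor m/\ell\rfloor$ disjoint copies of $\Pi_\ell$, and pad with copies of $\Pi_1$. The excess is at most $\varepsilon$. Expected running times add over components, so the total is at least $cm\ell$. ∎

### Proof of Lemma 5(c)

Here the *core* means both copies of the core of $G_0$. It consists of one block of eight vertices for each port. Each block is connected, because the last vertex of the attached path has degree two in $G_0$ and so carries a rung. The blocks are joined according to the expander.

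Given $f$, apply the Poincaré inequality of the expander to the values of $f$ at one representative of each block. Each difference that occurs is a sum of boundedly many edge differences, and each edge is used boundedly often. The same holds for differences within a block. So, after subtracting a constant from $f$,
$$\sum_{z\in\text{core}}f(z)^2\le C\mathcal E(f).$$

Let $\tau$ be the time at which $\xi$ hits the core. Write $f=f_1+f_2$, where $f_1(x)=E_x[f(\xi_\tau)]$. For each core vertex $z$ we have $\sum_x\Pr_x[\xi_\tau=z]\le C8^h$. Indeed, the two copies of a reservoir contribute at most their size, and the two copies of a source tree contribute at most $2$, by symmetry among its leaves. Jensen's inequality gives
$$\|f_1\|_2^2\le C8^h\mathcal E(f)\le CL^2\mathcal E(f).$$

The function $f_2$ vanishes on the core, and $f_1$ is harmonic off the core. So $\mathcal E(f_2)\le\mathcal E(f)$. The Green matrix of the walk killed on the core is symmetric and nonnegative, with row sums $E_x\tau$. Hence $\|f_2\|_2^2\le\mathcal E(f)\max_xE_x\tau$.

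In a source tree the depth has drift at least $1/k$, so $E_x\tau\le kd\le CL^2\log K$.

In a reservoir, let $n_i$ be the number of vertices at distance $i$ from the port. This distance is a birth–death chain, whose mean passage time from $i$ to $i-1$ is $k\sum_{l\ge i}n_l/n_i$. Therefore
$$E_x\tau\le C8^h\sum_{j=0}^h4^j2^{-j}\le CL^2 .$$

Altogether $\|f\|_2^2\le CL^2(\log K)\,\mathcal E(f)$, which is the required Poincaré inequality. ∎
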